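# AN EFFICIENT APPROXIMATION SCHEME FOR THE TRAVELLING SALESMAN PROBLEM WITHOUT SHORT ROUND TRIPS

Claude

*Autonomous unpublished manuscript*

We consider asymmetric travelling salesman problems with the triangle inequality in which every round trip between two towns has at least $1/k$ of the length of an optimal tour. For these problems a tour within a factor $1+\varepsilon$ of the optimum is found in time $f(k,\varepsilon)$ times a polynomial of fixed degree. Consequently, under the triangle inequality, an optimal tour which beats all other tours by more than a factor $1+\delta$ is found exactly in time $f(\delta)$ times such a polynomial. Under the condition on round trips alone, the exact problem is W[1]-hard with parameter $k$.

**1. Introduction.** Let $C=(c_{ij})$ be a non-zero distance matrix on $n\geqslant3$ towns, with non-negative integer entries and zero diagonal. The triangle inequality is assumed throughout. We write $V(T)$ for the length of a tour $T$, $L=V(T_{\rm opt})$ for the optimal length, and $|C|$ for the size of the input.

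Körner [9] assigned to $C$ a degree of asymmetry $\varrho^*\leqslant n-1$ and obtained tours of length at most $\frac34(1+\varrho^*)L$. A factor independent of $\varrho^*$ and $n$ was first reached in [14]. After several improvements, including [15], the best factor reported is about $12.26$ [6].

To illustrate the difficulty of asymmetric problems, Körner showed that the second-best tour can have length $2L$. For symmetric matrices its length is at most $(1+2/n)L$ [11]. In his example every round trip is as long as an optimal tour. This suggests the class of matrices with

$$g:=\min_{i\neq j}\,(c_{ij}+c_{ji})\geqslant L/k, \tag{1}$$

where $k$ is a positive integer. Summing (1) along $T_{\rm opt}$ gives $\varrho^*\geqslant n/k-1$, so for fixed $k$ their asymmetry has the largest possible order. Are these problems really difficult to approximate, and is an isolated optimum difficult to find?

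We show that under (1) a tour of length at most $(1+\varepsilon)L$ can be found deterministically in time $f(k,\varepsilon)|C|^{O(1)}$. Here and below, $f$ denotes a computable function and the exponent is an absolute constant. If all tours except $T_{\rm opt}$ are longer than $(1+\delta)L$, then $T_{\rm opt}$ itself is found in time $f(\delta)|C|^{O(1)}$. This kind of isolation differs from stability under perturbation of the distances, studied for symmetric problems in [10].

We first reduce the problem to one in which boundedly many salesmen pass through the towns in a prescribed order. Dynamic programming, as in [3] and [5], solves such problems with the number of salesmen in the exponent of $n$. The main work is to remove it from the exponent. For the exact problem under (1) this is impossible unless FPT = W[1], as we deduce from [7].

Several known tools are used: cutting a digraph along balls (cf. [13]), the shifting argument [1], the solution of server problems by flows [4], and the solution of monotone constraints [8], which was applied to orders of bounded width in [2].

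**2. An ordering of the towns.** We shall often use the fact that a path of length $\ell$ can be cut greedily, by deleting arcs, into at most $\ell/\eta+1$ paths of length at most $\eta$.

Definition. Given a linear order of the towns, an arc $(u,v)$ is a *descent* if $v$ precedes $u$.

LEMMA 1. *If* (1) *holds, one can compute, in time polynomial in $k$ and $|C|$, a list of linear orders in one of which $T_{\rm opt}$ has at most $91k^3$ descents.*

Proof. An optimal assignment without loops has length at most $kg$, and each of its cycles has length at least $g$. Hence it can be cut into at most $5k$ paths of length at most $g/4$. Put $\eta=g/(11k)$ and cut each path further into at most $4k$ pieces of length at most $\eta$. The first towns of the pieces are called *landmarks*. There are at most $20k^2$ of them.

For $r\in[g/4,g/2]$ and a landmark $z$, let $B_z=\{v:c_{zv}\leqslant r\}$. Give each town the 0–1 vector which records the balls containing it. Towns with equal vectors form a class. Order the classes lexicographically.

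Consider the path containing a landmark $z$. The ball $B_z$ contains $z$ and all later towns of this path. It contains no earlier town $y$, since $c_{zy}\geqslant g-c_{yz}\geqslant 3g/4$. Thus a class meets at most one piece of each path.

The arcs of length at most $\eta$ inside a class form an acyclic digraph. Otherwise take a cycle with the fewest arcs. If two of its towns $y,y'$ occur in this order in one piece, then $(y,y')$ belongs to the digraph, so $y'$ follows $y$ directly on the cycle. The cycle therefore has at most two towns on each path. Its length is at most $10k\eta<g$, which is impossible. We order each class topologically.

Descents inside classes are longer than $\eta$, so $T_{\rm opt}$ has at most $11k^2$ of them. A descent between classes leaves some ball. An arc $(u,v)$ leaves $B_z$ only for $r\in[c_{zu},c_{zv})$, an interval of length at most $c_{uv}$. Averaging over $r$, we find a radius with at most $20k^2\cdot4L/g\leqslant80k^3$ such descents. It suffices to try $r=g/4$ and the values $c_{zv}$ in $[g/4,g/2]$. ∎

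**3. Standard colourings.** Let the towns be ordered as $1,\ldots,n$ and fix an integer $W\geqslant1$. In this section and in Lemma 4, condition (1) is not used. The distances are rescaled, and we assume that

(2) *the towns can be partitioned into at most $W$ increasing paths of total length at most $2$.*

The *cut* $t$ separates the towns $v\leqslant t$ from the others. A *task* for $w\leqslant W$ salesmen consists of an interval $J$ of towns and two $w$-tuples $x,y$ of arbitrary towns. Under a colouring $\chi:J\to\{1,\ldots,w\}$, salesman $i$ travels from $x_i$ through the towns of colour $i$, in increasing order, to $y_i$. The total length is the *cost* $c(\chi;x,y)$. If a cut divides $J$ into $J'$ and $J''$, then for every $w$-tuple $z$,

$$c(\chi;x,y)\leqslant c(\chi|J';x,z)+c(\chi|J'';z,y). \tag{3}$$

Equality holds when $z$ lists the positions of the salesmen after $J'$.

Definition. For $1\leqslant m\leqslant W$, an interval is *$m$-thin* if it can be partitioned into at most $m$ increasing paths of total length at most $2(W-m+1)$. The *$0$-thin* intervals are the single towns.

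Thinness passes to subintervals and can be tested by weighted bipartite matching. The set of all towns is the only *window* of level $W$. A window of level $m\geqslant1$ is divided greedily, from left to right, into maximal $(m-1)$-thin intervals. These are its *children*, and they are windows of level $m-1$. By maximality (trivially, if $m=1$),

(4) *two consecutive children cannot together be partitioned into fewer than $m$ increasing paths of total length at most $2(W-m+2)$.*

For each window $I$ of level $m\geqslant1$, fix paths which show that it is $m$-thin, and denote their arc set by $M$. If $I$ has more than one child, then by (4) there are exactly $m$ paths $P_1,\ldots,P_m$, and each meets the union of any two consecutive children.

The *weight* $\mu(J)$ of a set $J\subseteq I$ is the total length of the arcs of $M$ with heads in $J$. Thus $\mu(I)\leqslant2W$. The *$\theta$-cells* of $I$ are obtained by dividing it greedily into maximal intervals which have weight at most $\theta$ or consist of one town. There are at most $4W/\theta+1$ of them.

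Suppose that $M$ has exactly $m$ paths. Let $P_a(t)$ be the last town of $P_a$ below the cut $t$, or its first town if there is none. A *state* is a map $i\mapsto\sigma_i$ from $\{1,\ldots,w\}$ onto $\{1,\ldots,m\}$. We put

$$\sigma(t)=\bigl(P_{\sigma_1}(t),\ldots,P_{\sigma_w}(t)\bigr).$$

The salesmen can always *ride* through an interval $J=(t,t']\subseteq I$ from $\sigma(t)$ to $\sigma(t')$. This means that the towns of each $P_a$ are given to one salesman with $\sigma_i=a$. Riding costs at most $W\mu(J)$.

For a tuple $y$ and a permutation $\pi$, write $y^\pi_i=y_{\pi(i)}$.

Definition. The family $\mathcal F_s$ of *standard colourings* of all towns consists of the following.

(i) For each $m\geqslant1$, the colouring which gives every town the number of its path in its window of level $m$.

(ii) For each $m\geqslant 1$, $w\leqslant W$, state $\sigma$ and integer $1\leqslant j\leqslant s$, a colouring defined separately on every $(1/j)$-cell $(t,t']$ of every window of level $m$. On this cell it minimizes $c(\chi;\sigma(t),\sigma(t')^\pi)$ over all $\chi$ and all $\pi$. In windows with fewer than $m$ paths we use (i) instead.

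A colouring of an interval is *$s$-tame* if the interval can be divided into at most $s$ intervals, on each of which the colour classes are those of some member of $\mathcal F_s$.

Since $\pi$ is free, each minimization in (ii) is an assignment problem: every starting point and every town of the cell is assigned a later town or an end point. Hence $\mathcal F_s$ can be computed in time $f(W,s)|C|^{O(1)}$, and its size is bounded in terms of $W$ and $s$.

Our aim is to make every colouring tame at a small cost. We first show how the salesmen can be brought into a state.

Fix a window of level $m\geqslant1$ and a colouring $\chi$ of a subinterval with $w$ colours. An interval is *reducible* if it lies in one child or if one of the $w$ colours is missing from it. A *block* is a union of consecutive children which contains all colours, but no longer does so when its last child is removed. A *zone* is a union of $8(2W^2+1)$ consecutive blocks.

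LEMMA 2. *Let $Z$ be a zone, let $x_i,y_i$ be the first and last towns of colour $i$ in $Z$, and let $c(\chi|Z;x,y)\leqslant2$. Then there are a colouring $\chi'$ of $Z$, a permutation $\pi$, a state $\sigma$, and a cut $t$ between two blocks, dividing $Z$ into $Z'$ and $Z''$, such that:*

(a) $c(\chi'|Z';x,\sigma(t))+c(\chi'|Z'';\sigma(t),y^\pi)\leqslant c(\chi|Z;x,y)+W\mu(Z)$;

(b) *each block of $Z$ is a union of at most six intervals which are reducible for $\chi'$.*

Proof. Restrict $M$ to $Z$, and let $Q$ be the arc set of the $w$ increasing paths given by $\chi$ on $Z$. Extend every path of $M$ and of $Q$ by arcs of length zero from a private source below $Z$ and to a private sink above $Z$.

Give each town $v$ two copies $v^+,v^-$, and regard an arc $(u,v)$ as the edge $u^+v^-$. Then $M$ and $Q$ are matchings covering all copies. In their symmetric difference, direct the arcs of $M$ upwards and those of $Q$ downwards. The components are directed cycles and directed paths whose ends are sources or sinks. Number the children consecutively. We claim that

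(5) *if a directed path leads from a town in child $j$ to a town in child $j'$, then $j'\leqslant j+2$.*

Suppose that a path $A$ violates (5), and let $K$ be the union of children $j+1$ and $j+2$. In $M\triangle A$ every town of $K$ still has one entering and one leaving arc. The path $A$ crosses the cut just below $K$ once more upwards than downwards, so only $m-1$ arcs of $M\triangle A$ cross that cut. Hence $K$ is partitioned into at most $m-1$ increasing paths, of total length at most $2(W-m+1)+2$. This contradicts (4).

By (4) and (5), a component starting at a source of $M$ meets only the first four children of $Z$ and ends at a source of $Q$. Likewise, a component ending at a sink of $M$ meets only the last four children and starts at a sink of $Q$. The remaining path components lead from a sink of $Q$ to a source of $Q$; call them *long*. There are at most $W$ long paths. Each meets every block, because no arc of $Q$ passes over a whole block.

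For each long path $A$ and each $P_a$, mark the lowest and the highest block in which they have a common town, if there is one. At most $2W^2$ blocks are marked, so some eight consecutive blocks are unmarked. Let $t$ be the cut in their middle.

Each long path $A$ meets some $P_a$ in these eight blocks. Therefore it also meets $P_a$ at a town $v$ above them and at a town $u$ below them. Moving one step along an arc of $M$ if necessary, we may assume that $A$ contains $v^-$ and $u^+$. By (5), $v^-$ precedes $u^+$ on $A$, the part before $v^-$ lies above $t$, and the part after $u^+$ lies below $t$.

Now change $Q$ as follows. On every cycle, and on the part from $v^-$ to $u^+$ of every long path, replace the arcs of $Q$ by those of $M$. For every long path, add the *jump* $(u,v)$. The result $Q'$ consists of $w$ increasing paths which partition $Z$ and join the towns $x_i$ to the towns $y_{\pi(i)}$, for some $\pi$. These paths define $\chi'$.

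The arcs of $Q'$ crossing $t$ are the $m$ arcs of $M$ crossing $t$, together with $w-m$ jumps. Each has both ends on one path $P_a$, and this defines a state $\sigma$. A jump, even when routed through $P_a(t)$, costs at most $\mu(Z)$. The added arcs of $M$ together cost at most $\mu(Z)$. This proves (a).

For (b), let a block without its last child consist of children $j_1,\ldots,j_2$. We may assume that there are at least five of them. Some arc $e$ of $Q$ passes over all of them. If $e\in Q'$, they still miss a colour. Otherwise $e$ was removed, and by (5) it does not lie on a cycle. So it lies between $v^-$ and $u^+$ on a long path. By (5), the child of $v$ has number at least $j_2-1$, and the child of $u$ has number at most $j_1+1$. The jump $(u,v)$ thus passes over children $j_1+2,\ldots,j_2-2$, whose union misses a colour. Five children of the block remain. ∎

LEMMA 3. *For every $W$ and rational $\varepsilon>0$ one can compute an $s$ with the following property. If a task for at most $W$ salesmen has a colouring $\chi$ with $c(\chi;x,y)+\varepsilon\leqslant2$, then it has an $s$-tame colouring of cost at most $c(\chi;x,y)+\varepsilon$.*

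Proof. Let the task have $w$ salesmen, and let its interval $J$ lie in a window of level $m$. We use induction on $m+w$, for all $\varepsilon$ simultaneously. The case $m=0$ is trivial. The induction hypothesis applies to every non-empty reducible interval: either we pass to a child, or we omit an idle salesman.

"Bounded" will mean bounded by a computable function of $W$ and the error parameters, and "tame" will mean $s$-tame for a bounded $s$.

*Step 1: inserting states.* Group the children contained in $J$, from left to right, into blocks. Group the blocks into zones, the zones into groups of $w!$, and the groups into batches of $q=\lceil4W^2/\varepsilon\rceil$. What is left of $J$ consists of boundedly many reducible intervals.

Choose the lightest group in each batch. The chosen groups have total weight at most $2W/q$. Lemma 2 gives a permutation for each zone of a chosen group. Two of the $w!+1$ initial products of these permutations coincide, so some non-empty sequence of consecutive zones has the identity as its product. Apply Lemma 2 to precisely these zones, renaming the colours along the new paths. Every salesman leaves the sequence on his original route.

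The cuts supplied by Lemma 2 divide $J$ into *stages*. At each such cut $t$ the salesmen stand at $\sigma(t)$, for a state $\sigma$ depending on $t$. The costs of the stages sum to at most

$$c(\chi;x,y)+2W^2/q\leqslant c(\chi;x,y)+\varepsilon/2.$$

Every batch contains one of these cuts. By Lemma 2(b), each stage is therefore a union of boundedly many reducible intervals.

*Step 2: induction on the number of states.* We prove the following statement for every $h\leqslant W^W$ and every rational $\varepsilon'\in(0,\varepsilon/2]$.

(6) *If at most $h$ different states occur at the inner cuts of a sequence of consecutive stages, then the task formed by this sequence has a tame colouring whose cost exceeds the sum of their costs by at most $\varepsilon'$.*

The lemma is the case $h=W^W$, $\varepsilon'=\varepsilon/2$.

If there is no inner cut, we have one stage. Divide it into reducible intervals with equality in (3), and apply the induction hypothesis on $m+w$ to each, sharing $\varepsilon'$ equally. This settles $h=0$ in particular.

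Otherwise choose a state $\sigma$ which occurs. Its inner occurrences divide the sequence into an initial part, a final part, and *gaps* between consecutive occurrences. Each of these has at most $h-1$ inner states.

Put $\gamma=\varepsilon'/(8W)$. Fix a decreasing sequence $1=\theta_1>\theta_2>\cdots$ of reciprocals of integers, depending only on $W$ and $\gamma$, such that

$$(W!+1)(4W/\theta_i+1)\,\theta_{i+1}\leqslant\gamma. \tag{7}$$

The ranges $(\theta_{i+2},\theta_i]$ with odd $i$ are disjoint. Hence there is a bounded $i$ for which the gaps with weight in $(\theta_{i+2},\theta_i]$ have total weight at most $\gamma$. Call these gaps *medium*, and those of weight above $\theta_i$ *heavy*.

There are at most $2W/\theta_i$ heavy gaps. To these, and to the initial and final parts, apply (6) for $h-1$ with total error $\varepsilon'/2$. The other gaps form at most $2W/\theta_i+1$ maximal *runs*, each of which starts and ends in the state $\sigma$.

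*Step 3: the runs.* Use the $\theta_{i+1}$-cells. On each cell $G$ contained in a run, consider the standard colouring (ii) for $\sigma$, and let $\pi_G$ be its permutation. One competitor in the minimization follows the present stages on all gaps contained in $G$ and rides through the rest of $G$.

The number of gaps not contained in a cell is less than the number of cells. Those which are medium have total weight at most $\gamma$. By (7), so do those of weight at most $\theta_{i+2}$. Consequently the standard colourings of all these cells together cost at most $2W\gamma$ more than the stages of the runs.

It remains to restore the identities of the salesmen. From any finite sequence of permutations of $w$ symbols one can delete fewer than $w!$ terms so that the others have the identity as their product. Indeed, starting from the empty initial product, move to the last occurrence of the current initial product, delete the next term if there is one, and repeat. No value is met twice, and each retained stretch has the identity as its product.

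Apply this to the permutations $\pi_G$ of each run. Use the standard colourings, with the colours renamed accordingly, on the retained cells. Ride through the deleted cells and through the at most two partial cells at the ends. Each salesman then arrives at his required position.

In each run we ride through at most $W!+1$ cells or parts of cells. Each has weight at most $\theta_{i+1}$ or is a single town of a medium gap. By (7), their total weight over all runs is at most $2\gamma$. The total error on the runs is therefore at most $4W\gamma=\varepsilon'/2$.

Riding uses the colour classes of (i), and the numbers of runs and cells are bounded. Joining all the colourings by (3), we obtain a tame colouring. This proves (6). ∎

**4. The approximation scheme.** For a colouring $\chi$ of all towns with at most $W$ colours, let $T_\chi$ be the tour which visits the colour classes one after another, each in increasing order. It has at most $W$ descents. Trying all positions of the cuts of an $s$-tame colouring would put $s$ in the exponent. The next lemma avoids this.

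LEMMA 4. *Suppose that there is an $s$-tame colouring $\chi$ with $V(T_\chi)\leqslant2$. Then, without knowing $\chi$, one can find a tour with at most $W$ descents and length at most $V(T_\chi)+\varepsilon$ in time $f(W,s,\varepsilon)|C|^{O(1)}$.*

Proof. Put $\theta=\varepsilon/(4sW)$. Cut the paths in (2) into at most $2/\theta+W$ *segments* of length at most $\theta$. For towns $u$ and $v$ in segments $A$ and $B$, define

$$\tilde c(u,v)=\min\{c_{u'v'}:\ u'\in A,\ u'\geqslant u,\ v'\in B,\ v'\leqslant v\}.$$

Then $\tilde c(u,v)\leqslant c_{uv}\leqslant\tilde c(u,v)+2\theta$. For fixed $A$ and $B$, the function $\tilde c$ is non-decreasing in $u$ and non-increasing in $v$.

Let $0=t_0<\cdots<t_p=n$, with $p\leqslant s$, and $\varphi_1,\ldots,\varphi_p\in\mathcal F_s$ show that $\chi$ is tame. The tour $T_\chi$ consists of the non-empty *pieces*

$$S_{ia}=\{v:\ t_{i-1}<v\leqslant t_i,\ \varphi_i(v)=a\},$$

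each traversed in increasing order, and of the *links* between them. We try all possibilities for the following data:

- $p$ and the colourings $\varphi_i$;
- which pieces are non-empty, and their colours under $\chi$;
- the segments containing the first and last towns of each non-empty piece;
- the lengths of the pieces and links, rounded up to multiples of $\theta$.

The number of possibilities is bounded in terms of $W,s,\varepsilon$. For each of them we regard the $t_i$ as unknowns, with $t_0=0$ and $t_p=n$. The first town after $t_{i-1}$ of $\varphi_i$-colour $a$ is a non-decreasing function of $t_{i-1}$. The last such town up to $t_i$ is a non-decreasing function of $t_i$. We require that:

- for each piece guessed to be non-empty, these two towns exist and lie in the guessed segments;
- $t_{i-1}<t_i$, and each piece is empty or non-empty as guessed;
- each piece has at most its guessed length;
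- the value of $\tilde c$ on each link is at most its guessed length.

The conditions involving only one unknown define its admissible values. Every other condition involves two unknowns, which can be named $\alpha,\beta$ so that, on admissible values, it stays true when $\alpha$ decreases or $\beta$ increases.

Start with the least admissible values. While a condition is violated, raise its $\beta$ to the next admissible value, and abandon the guess if there is none. The current values never exceed those of any solution $t^*$. For if $\alpha\leqslant\alpha^*$, the condition holds at $(\alpha,\beta^*)$, so a violation implies $\beta<\beta^*$. Thus a solution, if one exists, is found in at most $sn$ steps.

For the correct guess there is a solution. Any solution gives a colouring of all towns with the same pattern of pieces and links. Compared with $T_\chi$, a piece gains at most $\theta$ and a link at most $3\theta$. The total increase is at most $4sW\theta=\varepsilon$. We return the shortest tour obtained. ∎

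THEOREM 1. *Let a linear order of the towns, an integer $W\geqslant1$ and a rational $\varepsilon\in(0,1]$ be given, and let $L_W$ be the least length of a tour with at most $W$ descents. A tour with at most $W$ descents and length at most $(1+\varepsilon)L_W$ can be found in time $f(W,\varepsilon)|C|^{O(1)}$.*

Proof. Try as the unit of length every power of two from $1$ to $2\sum c_{ij}$, skipping those for which (2) fails. In one of these units, $1/2<L_W\leqslant1$.

Deleting the descents of a tour which attains $L_W$ leaves $w\leqslant W$ increasing paths, so (2) holds in this unit. Colour the paths $1,\ldots,w$ in their cyclic order. Let $x_i$ be the first town of path $i$, and put $y_i=x_{i+1}$, with indices modulo $w$. This colouring has cost $L_W$.

Lemma 3, with error $\varepsilon/4$, gives a tame colouring $\chi$ for the same task. The routes of its salesmen form one closed walk, of which $T_\chi$ is a shortcut. Hence $V(T_\chi)\leqslant L_W+\varepsilon/4$. Lemma 4, with error $\varepsilon/4$, yields a tour of length at most $L_W+\varepsilon/2\leqslant(1+\varepsilon)L_W$. We return the best tour over all units. ∎

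For matrices satisfying (1) we now proceed as follows.

Algorithm

S1: Compute the orders of Lemma 1.

S2: For each order apply Theorem 1 with $W=91k^3$, and keep the shortest tour.

In one of these orders $L_W=L$. We have therefore proved

THEOREM 2. *Given $k$, a rational $\varepsilon\in(0,1]$ and a matrix $C$ satisfying the triangle inequality and* (1), *the algorithm finds a tour of length at most $(1+\varepsilon)L$ in time $f(k,\varepsilon)|C|^{O(1)}$.*

COROLLARY. *Let a rational $\delta\in(0,1]$ be given. If $C$ satisfies the triangle inequality and $V(T)>(1+\delta)L$ for all $T\neq T_{\rm opt}$, then $T_{\rm opt}$ can be found in time $f(\delta)|C|^{O(1)}$.*

Proof. Remove a town $j$ from $T_{\rm opt}$ and reinsert it directly before, or directly after, another town $i$. We obtain two different tours, each of length at most $L+c_{ij}+c_{ji}$. One of them is not $T_{\rm opt}$, so $c_{ij}+c_{ji}>\delta L$. Apply Theorem 2 with $k=\lceil1/\delta\rceil$ and $\varepsilon=\delta$. The only tour it can return is $T_{\rm opt}$. ∎

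**5. Difficulties with the exact solution.** Jacob, Włodarczyk and Zehavi [7, Theorem 1] proved that the following problem is W[1]-hard with parameter $h$: given a digraph and $h$ vertices whose deletion makes it acyclic, decide whether it has a Hamiltonian cycle. This implies that the error in Theorem 2 cannot be removed.

THEOREM 3. *Unless* FPT = W[1], *the problems satisfying the triangle inequality and* (1) *can be solved neither exactly in time $f(k)|C|^{O(1)}$, nor within a factor $1+\varepsilon$ in time $f(k)(|C|/\varepsilon)^{O(1)}$.*

Proof. Assume $h\geqslant1$. Split each of the $h$ given vertices into an entrance and an exit, joined by an arc. This preserves Hamiltonicity. Without the $h$ new arcs the digraph is acyclic, and the exits are sources. Number its $n$ vertices topologically so that the exits are $1,\ldots,h$.

For $i\neq j$, let $a_{ij}=1$ if $(i,j)$ is an arc, and $a_{ij}=2$ otherwise. Let $b_{ij}=0$ if $j>\max(i,h)$, and $b_{ij}=1$ otherwise. Both matrices satisfy the triangle inequality, and so does

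$$c_{ij}=a_{ij}+nb_{ij}.$$

We have $g\geqslant n$, and the tour $(1,\ldots,n)$ has length at most $(h+2)n$. Thus (1) holds with $k=h+2$.

Every tour enters the $h$ exits, so its length is at least $(h+1)n$. Equality holds exactly for the Hamiltonian cycles of the digraph. This proves the first assertion. The second follows by taking $\varepsilon=1/((h+2)n)$. ∎

**6. Concluding remarks.** The function $f$ supplied by our proof grows very rapidly, and no practical efficiency is claimed. Its dependence on $k$ cannot be polynomial for every fixed $\varepsilon$ unless P = NP. Indeed, problems with distances one and two satisfy (1) with $k=n$, and they are MAX SNP-hard [12].

Theorem 2 uses condition (1), and not merely a large value of $\varrho^*$. It remains open whether an isolated optimum can be found in time $2^{O(1/\delta)}|C|^{O(1)}$.
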